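# Hysteresis effects and persistent rotation in rigid formation control systems with binary distance measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A rigid formation can be stabilized locally in finite time from the signs of its distance errors, and hysteresis has been suggested as a remedy for the resulting chattering. We ask whether the formation still keeps its orientation when each sign function becomes a two-level hysteretic relay. We show that it can rotate forever, although neighbors agree on every measurement and the angular momentum is identically zero. For every minimally rigid graph in dimension $d=2$ or $3$ with at least $d+1$ agents, and almost every target, there are open sets of arbitrarily small hysteresis widths and of initial conditions for which the rotation rate is of the order of the largest width. This order is the largest possible. For every scalene triangle without a right angle, identical small widths produce an exponentially stable rotating cycle. We compute its rate to leading order and show that the handedness of the triangle fixes its direction. Finally, we show that a hysteretic quantizer with a zero output level stops every formation that starts near its target.

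## 1. Introduction

Distance-based formation control needs very little information about distances. Sun, Garcia de Marina, Anderson and Cao [1] proved that if each agent knows the bearings of its neighbors and the signs of its distance errors, then a minimally and infinitesimally rigid target is reached locally in finite time, after which the agents are at rest. Directed triangles had been treated in [2]. Because the sign function chatters in practice, the authors of [1] suggest a dead zone or hysteresis, and leave both for later study. Hysteretic quantizers for consensus were analyzed in [3].

In this paper we study the direct hysteretic version of the binary controller, in which each edge keeps its bit until its error reaches the opposite threshold. It is easy to see that the errors become small. Our question is whether the formation stays where it is.

The best-known cause of persistent motion in undirected formations is disagreement between neighbors. Mismatched distances generically produce circular motion in the plane [4] and helical motion in space [5]. The recent theory in [6] extends this to several classes of controllers, and stresses that constant sensor errors shared by the agents of a constraint cannot keep a gradient system moving. Our system has no disagreement: the two agents of an edge always apply opposite inputs along the line joining them.

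The mechanism here is the geometric phase, by which a deformable body turns at zero angular momentum when its shape runs around a loop [7, 8]. It is known to rotate conservative mass–spring triangles [9] and molecular models [10]. What has to be proved in our setting is that the feedback itself selects an attracting loop whose phase is nonzero. Hysteresis at two intersecting switching surfaces was studied by Alexander and Seidman [11], and return maps are a standard tool for relay oscillations [12]. A formation, however, has arbitrarily many relays, and their coupling need not be weak or diagonally dominant.

We prove two main results.

* For almost every target on any minimally rigid graph in the plane or in space, suitable widths and an open set of initial conditions give persistent rotation (Theorems 1 and 2). The gains are those of [1]. The widths depend on the target: two are of order $h$, and the others are small multiples of $h$.
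* For every scalene, non-right triangle, identical small widths give a stable rotating cycle with an explicit rate and direction (Theorem 3).

As in [1], the analysis is local. We do not claim that all initial conditions lead to rotation.

Section 2 collects the background. Section 3 treats general formations, and Section 4 treats triangles. Section 5 shows that a zero output level removes the motion. Section 6 gives examples and Section 7 concludes.

## 2. Background and preliminaries

### 2.1 Notations

Let $d\in\{2,3\}$. When taking cross products we identify $\mathbb R^2$ with $\mathbb R^2\times\{0\}$. For stacked vectors $u,v\in\mathbb R^{dn}$ put
$$u\wedge v=\sum_i u_i\times v_i\in\mathbb R^3 .$$
The matrix of $v\mapsto\omega\times v$ is $[\omega]$, and $\mathbf 1$ is the all-ones vector. The set $\operatorname{Sgn}(x)$ is $\{\operatorname{sign}x\}$ for $x\ne0$ and $[-1,1]$ for $x=0$.

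### 2.2 Graph rigidity

Consider an undirected graph with $n\ge d+1$ vertices and $m=dn-d(d+1)/2$ edges, and a target $p^*\in\mathbb R^{dn}$ with centroid at the origin. For an edge $k=\{i,j\}$ let
$$d_k=\|p_i^*-p_j^*\|>0,\qquad e_k(p)=\|p_i-p_j\|-d_k,\qquad r_k=\nabla e_k(p^*).$$
We always assume that the target is *minimally and infinitesimally rigid*, which means that the $r_k$ are linearly independent. A graph is *minimally rigid* if it has such a target. The $r_k$ form a basis of
$$H=\Big\{u:\ \sum_iu_i=0,\ \ p^*\wedge u=0\Big\},$$
the orthogonal complement of the infinitesimal rigid motions.

Let $Q=(r_k^\top r_l)$ and $G=Q^{-1}$. The dual basis $u^a=\sum_kG_{ak}r_k$ consists of the infinitesimal motions that change one edge length at a time, and its Gram matrix is $G$. Put
$$\Omega_{ab}=u^a\wedge u^b,\qquad \Omega(x,x')=\sum_{a,b}x_ax'_b\,\Omega_{ab}.$$

**Definition 1.** The target is *nondegenerate* if, for all distinct edges $a,b$,
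$$G_{ab}\ne0,\qquad G_{aa}\ne G_{bb},\qquad \Omega_{ab}\ne0. \tag{1}$$

A configuration is *near the target* if it is close to a rotated and translated copy of $p^*$. It can then be written uniquely as
$$p_i=p_c+R(p_i^*+u_i),\qquad R\in SO(d),\quad u\in H\text{ small},$$
where $p_c$ is the centroid. This is the Eckart frame [8], and we call $R$ the *attitude*. By the inverse function theorem, $u$ is an analytic function of $e$, with $u=\sum_ke_ku^k+O(\|e\|^2)$. The body angular velocity $\omega$ is defined by $\dot R=R[\omega]$. In the plane, $\omega=(0,0,\dot\theta)$, where $\theta$ is the attitude angle.

### 2.3 Quantizer function

Fix a scale $h>0$ and relative widths $w\in(0,\infty)^m$. The *relay* of edge $k$ has an output $s_k\in\{-1,1\}$ with $s_ke_k>-hw_k$. The output changes sign whenever $s_ke_k$ reaches $-hw_k$. Thus it becomes $1$ at $e_k=hw_k$, and $-1$ at $e_k=-hw_k$. Both agents of the edge use the same output.

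## 3. Formation control with hysteretic binary measurements

### 3.1 Hysteretic formation controller

Replacing $\operatorname{sign}(e_k)$ by $s_k$ in the binary controller of [1] gives
$$\dot p_i=\sum_{k=\{i,j\}}s_k\frac{p_j-p_i}{\|p_j-p_i\|},\qquad\text{that is,}\qquad \dot p=-\sum_ks_k\nabla e_k(p). \tag{2}$$
Velocities are bounded, so each relay has a positive dwell time. Solutions therefore exist and are unique as long as neighbors do not collide. Near the target,
$$\dot e=-Q(e)s,$$
where the Gram matrix $Q(e)$ of the gradients is analytic and $Q(0)=Q$.

### 3.2 Properties of the hysteretic formation system

**Lemma 1.** *Along (2) the centroid is constant and the angular momentum is zero. Near the target,*
$$\omega=-J(p^*+u)^{-1}(u\wedge\dot u),\qquad J(q)=\sum_i\big(\|q_i\|^2I_3-q_iq_i^\top\big). \tag{3}$$

*Proof.* Each edge contributes zero to $\sum_i\dot p_i$ and to $p\wedge\dot p$. With $q=p^*+u$, the second fact reads $J(q)\omega+q\wedge\dot u=0$ in the moving frame. Since $\dot u\in H$, we have $p^*\wedge\dot u=0$. The matrix $J(q)$ is invertible because $q$ is not collinear. ∎

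**Lemma 2.** *Let $w$ range over a bounded set. There are a neighborhood of the target and a constant $C$ such that, for small $h$, every solution starting in that neighborhood exists for all time and eventually satisfies $\|e\|\le Ch$ and $\|\omega\|\le Ch$.*

*Proof.* For $V=e^\top Ge$ we have
$$\dot V=-2e^\top s+O(\|e\|^2\|s\|). \tag{4}$$
Since $s_ke_k\ge|e_k|-2hw_k$, it follows that $\dot V\le-\|e\|_1+4h\|w\|_1$ on a fixed small sublevel set of $V$. For small $h$ this set is invariant, and solutions enter and remain in a sublevel set of diameter $O(h)$. Now apply (3), noting that $\dot u$ is bounded. ∎

To resolve the remaining motion, put $x(t)=e(ht)/h$ and $y=Gx$, and write $J=J(p^*)$. The thresholds for $x_k$ are $\pm w_k$. Uniformly for bounded $x$,
$$\dot x=-Q(hx)s,\qquad \omega(ht)=-hJ^{-1}\Omega(x,\dot x)+O(h^2). \tag{5}$$
At $h=0$ we have $\dot y=-s$. The relays are odd, so for any edge we may replace $(e_k,s_k,r_k)$ by $(-e_k,-s_k,-r_k)$. Such *sign changes* preserve (1) and (5).

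### 3.3 Rotation analysis

This subsection proves the following result.

**Theorem 1.** *Suppose the target is nondegenerate, and let $0<\kappa\le1/4$. There exist a vector $\bar\omega\neq0$, nonempty open sets $\mathcal W\subset(0,\infty)^m$ and $\mathcal U\subset\mathbb R^m$, initial outputs for two of the relays, and constants $h_0,C>0$ with the following property.*

*If $w\in\mathcal W$ and $0<h<h_0$, then every solution of (2) that starts near the target with $e(0)\in h\,\mathcal U$ and with these two outputs satisfies $\|e(t)\|\le Ch$ and*
$$\Big\|\int_t^{t+T}\omega\,d\tau-hT\bar\omega\Big\|\le\kappa hT\|\bar\omega\|+Ch^2\qquad\text{for all }t,T\ge0. \tag{6}$$
*The attitude $R(t)$ has no limit. In the plane, $\liminf_{t\to\infty}|\theta(t)|/t\ge(1-\kappa)h\|\bar\omega\|$.*

The plan is to let two edges oscillate almost in step, while the other relays keep their errors close to zero. An arbitrary pair need not work, because the other relays have bounded outputs. A mountain pass argument finds a pair that does.

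**Lemma 3.** *For every positive definite $Q$ of size $m\ge2$ there are distinct indices $a,b$ and a vector $s^*$ such that*

* *$|s_k^*|=1$ and $s_k^*(Qs^*)_k>0$ for $k=a,b$;*
* *$|s_k^*|<1$ and $(Qs^*)_k=0$ for all other $k$.*

*Proof.* Choose a basis $v_1,\dots,v_m$ of $\mathbb R^m$ with Gram matrix $G=Q^{-1}$. On the unit sphere let $N(\xi)=\max_k|v_k^\top\xi|>0$. For $\rho>0$, the set $\{N>\rho\}$ is the union of the open caps $\{v^\top\xi>\rho\}$, where $v\in\{\pm v_k\}$.

The maximum of $N$ is attained at finitely many points. Let $\xi_0$ be one of them. Let $\rho>0$ be the supremum of the levels $\rho'$ for which a path in $\{N>\rho'\}$ joins $\xi_0$ to $-\xi_0$. A nested intersection of compact connected sets is connected, so $\pm\xi_0$ lie in one component of $\{N\ge\rho\}$. In particular $\rho<\max N$. They lie in different components of $\{N>\rho\}$, since a path in this set would also lie above a higher level.

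The set $\{N\ge\rho\}$ consists of the closures of the finitely many components of $\{N>\rho\}$, together with finitely many points. Hence two of these closures share a point $\xi$, and necessarily $N(\xi)=\rho$. So $\xi$ lies on the boundary of two nonempty open caps in different components. Call their vectors $v$ and $v'$.

The tangent vectors $v-\rho\xi$ and $v'-\rho\xi$ are nonzero. They are negative multiples of each other, since otherwise some tangent direction would enter both caps. Therefore $\xi$ is a combination of $v$ and $v'$ with positive coefficients. Also $v'\ne\pm v$, so $v=\pm v_a$ and $v'=\pm v_b$ with $a\ne b$.

Suppose a third vector $v''\in\{\pm v_k\}$ had $v''^\top\xi=\rho$. It would be independent of $v,v'$, so $v''-\rho\xi$ would not be parallel to $v-\rho\xi$. Its open cap would then meet both caps and connect them, a contradiction.

Write $\xi=\sum_k\lambda_kv_k$ and put $s_k^*=v_k^\top\xi/\rho$. Then $Qs^*=\lambda/\rho$, and the assertions follow. ∎

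After relabeling and sign changes, take $(a,b)=(1,2)$ and $s_1^*=s_2^*=1$. The subscript $f$ denotes the indices $3,\dots,m$. Let $P$ be the inverse of the leading $2\times2$ block of $G$, which is also the Schur complement of $Q_{ff}$ in $Q$. Define
$$\delta=\det P,\qquad P\binom11=\binom{\alpha_1}{\alpha_2},\qquad P\binom1{-1}=\binom{\gamma_1}{-\gamma_2}.$$
Then $\alpha_i=(Qs^*)_i>0$, and
$$\alpha_1\gamma_2+\alpha_2\gamma_1=2\delta,\qquad \alpha_1\gamma_2-\alpha_2\gamma_1=2P_{12}(P_{22}-P_{11})\ne0, \tag{7}$$
where the last inequality follows from (1).

When relays 1 and 2 have opposite outputs, the other relays may be unable to hold their errors at zero. To describe this phase, let $s'$ minimize $s^\top Qs$ subject to $(s_1,s_2)=(1,-1)$ and $s_f\in[-1,1]^{m-2}$. Write
$$(Qs')_1=\beta_1,\qquad (Qs')_2=-\beta_2 .$$
The next lemma supplies the contraction, whether or not the other relays saturate.

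**Lemma 4.** *After exchanging edges 1 and 2 if necessary, $\alpha_1\beta_2>\delta$.*

*Proof.* For $z\in\mathbb R^2$, let $\Phi(z)$ be the minimum of $\frac12s^\top Qs$ subject to $(s_1,s_2)=z$ and $s_f\in[-1,1]^{m-2}$. Completing the square gives
$$\Phi(z)=\tfrac12z^\top Pz+\Psi(z).$$
Here $\Psi(z)$ is half the squared $Q_{ff}$-distance from the unconstrained minimizer, which is linear in $z$, to the cube. Thus $\Psi$ is nonnegative, convex and $C^1$. By the envelope theorem, $\nabla\Phi(1,-1)=(\beta_1,-\beta_2)$. By Lemma 3, $\Psi(\vartheta,\vartheta)=0$ for $|\vartheta|\le1$.

Take $\vartheta=(\alpha_1-\alpha_2)/(\alpha_1+\alpha_2)$, so that
$$(\alpha_2,-\alpha_1)=\tfrac12(\alpha_1+\alpha_2)\big((1,-1)-(\vartheta,\vartheta)\big).$$
Convexity and (7) give
$$\alpha_2\beta_1+\alpha_1\beta_2=2\delta+\nabla\Psi(1,-1)\cdot(\alpha_2,-\alpha_1)\ge2\delta+\tfrac12(\alpha_1+\alpha_2)\Psi(1,-1).$$
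If $\Psi(1,-1)>0$, one of the two products exceeds $\delta$. If $\Psi(1,-1)=0$, then $\nabla\Psi(1,-1)=0$ and $\beta_i=\gamma_i$, so (7) gives the same conclusion. Since $\Phi$ is even, exchanging the edges exchanges the two products. ∎

*Proof of Theorem 1.* **Step 1: a limit system.** For small $\eta>0$ let $w^0=(\alpha_1,\alpha_2+\eta,0,\dots,0)$, and consider
$$\dot x=-Qs,\qquad s_k\in\operatorname{Sgn}(x_k)\quad(k\ge3), \tag{8}$$
where $s_1,s_2$ are relays of widths $w_1^0,w_2^0$. While $(s_1,s_2)$ is constant, the following facts hold.

(a) Solutions are unique in forward time. Indeed, for two solutions $x,\tilde x$,
$$\tfrac12\tfrac{d}{dt}(x-\tilde x)^\top G(x-\tilde x)=-(x-\tilde x)^\top(s-\tilde s)\le0 .$$

(b) If $(s_1,s_2)=\pm(1,1)$, then $\dot x_f=-Q_{ff}(s_f\mp s_f^*)$, and so
$$\tfrac12\tfrac d{dt}\,x_f^\top Q_{ff}^{-1}x_f\le-(1-\|s_f^*\|_\infty)\|x_f\|_1 .$$
Hence $x_f$ reaches zero in time $O(\|x_f(0)\|)$ and stays there.

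(c) If $(s_1,s_2)=(1,-1)$ and $x_f(0)=0$, the solution is $x(0)-tQs'$. This is because the optimality conditions for $s'$ say that $s_k'\in\operatorname{Sgn}(-(Qs')_k)$ for $k\ge3$.

We use the linear coordinates $\zeta=(y_1+y_2)/2$, $\xi=(y_1-y_2)/2$ and $x_f$. At all times,
$$\dot\zeta=-\tfrac12(s_1+s_2),\qquad \dot\xi=-\tfrac12(s_1-s_2).$$
On the plane $x_f=0$ we have $x=\zeta\alpha+\xi\gamma$, where $\alpha=(\alpha_1,\alpha_2,0,\dots,0)$ and $\gamma=(\gamma_1,-\gamma_2,0,\dots,0)$.

**Step 2: the return map.** By Lemma 4,
$$\mu=\frac{2\delta}{\alpha_1\beta_2}-1\in(-1,1),\qquad \xi^*=\frac{\eta}{\beta_2(1-\mu)}>0.$$
Start with $s_1=s_2=-1$ at a point of
$$\Sigma=\{\zeta=0,\ \ |\xi-\xi^*|\le\eta^2,\ \ \|x_f\|\le\eta\},$$
and let $\xi_0>0$ be the initial value of $\xi$. For small $\eta$ the solution has three phases.

1. After time $O(\eta)$ it equals $t\alpha+\xi_0\gamma$. Relay 1 switches at $t_1=1-\xi_0\gamma_1/\alpha_1$. At that moment $x_2$ is below its threshold by $\eta+2\delta\xi_0/\alpha_1>0$.
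2. By (c), $x_2$ now increases at speed $\beta_2$. Relay 2 switches after a further time $D=(\eta+2\delta\xi_0/\alpha_1)/\beta_2=O(\eta)$. Then $\zeta=t_1$, $\xi=\xi_0-D$ and $x_f=O(\eta)$.
3. By (b), $x_f$ returns to zero in time $O(\eta)$. The coordinate $\zeta$ reaches zero after time $t_1$.

There are no other switches of relays 1 and 2, since $x$ stays within $O(\eta)$ of the segment $[0,\alpha]$. The endpoint is $-\xi_1\gamma$, with outputs $s_1=s_2=1$, where
$$\xi_1=D-\xi_0=\xi^*+\mu(\xi_0-\xi^*).$$
Thus this *passage* maps $\Sigma$ into a compact subset of the relative interior of $-\Sigma$. By symmetry the next passage maps $-\Sigma$ into $\Sigma$ in the same way.

**Step 3: the phase.** On a path piece of length $O(\eta)$ within $O(\eta)$ of a point $x_0$, the integral $\int\Omega(x,dx)$ equals $\int\Omega(x_0,dx)+O(\eta^2)$. The main term depends only on the endpoints. Apply this at $x_0=0$ and $x_0=\alpha$. Up to $O(\eta^2)$, the integral over a passage then equals the integral over the polygon
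$$\xi^*\gamma\ \to\ \alpha+\xi^*\gamma\ \to\ \alpha-\xi^*\gamma\ \to\ -\xi^*\gamma .$$
That integral is $4\xi^*\Omega(\gamma,\alpha)=8\delta\xi^*\Omega_{12}$. It is unchanged under $x\mapsto-x$, and each passage lasts $2+O(\eta)$. Put
$$\bar\omega=-4\delta\xi^*J^{-1}\Omega_{12}.$$
By (1), this is $\eta$ times a fixed nonzero vector. Fix $\eta$ so small that the mean of $-J^{-1}\Omega(x,\dot x)$ over every passage is within $\kappa\|\bar\omega\|/2$ of $\bar\omega$.

**Step 4: the actual system.** We claim that the following holds for small $h$ and all positive $w$ close to $w^0$. Every solution of (5) starting in $\pm\Sigma$ with $s_1=s_2=\mp1$ reaches $\mp\Sigma$, with these two outputs reversed, after a time in $[1,3]$. Moreover, the mean of $\omega/h$ over this passage is within $\kappa\|\bar\omega\|$ of $\bar\omega$.

Suppose not, and take counterexamples with $h\to0$ and $w\to w^0$. They are uniformly Lipschitz on $[0,3]$. Along a subsequence, $x$ converges uniformly, $s$ converges weakly, and the switching times of relays 1 and 2 converge.

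Since $s_k=\operatorname{sign}x_k$ whenever $|x_k|\ge w_k$, the limit satisfies the inclusion in (8). By (a), it agrees with the solution of Step 2 until the first limiting switching time. That time cannot precede $t_1$, because no threshold is reached earlier. It cannot exceed $t_1$, because $x_1$ would cross its threshold without a switch. The same argument applies to the second switch and to the transversal return to $\zeta=0$.

The passage times and endpoints therefore converge. The integrals of $\Omega(x,\dot x)$ also converge, because $x$ converges uniformly and $\dot x$ weakly. Steps 2 and 3 and formula (5) now give a contradiction, which proves the claim and defines $\mathcal W$ and $h_0$.

Take $\mathcal U$ to be a sufficiently small ball around $\xi^*\gamma-\rho\alpha$, where $0<\rho\ll\eta^2$. With $s_1=s_2=-1$ we have $\dot\zeta=1+O(h)$ and bounded velocity, so solutions from $\mathcal U$ reach $\Sigma$. They then perform passages forever, and $x$ remains bounded. In the original time, a passage lasts at most $3h$ and $\omega=O(h)$. Summing over passages gives (6), and the planar assertion follows.

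**Step 5: the attitude in space.** Averaging over passages gives
$$\omega-h\bar\omega=\dot\chi+\varpi,\qquad \|\chi\|=O(h^2),\qquad \|\varpi\|\le\kappa h\|\bar\omega\|.$$
Differentiate $R(t+\tau)\exp((T-\tau)h[\bar\omega])$ in $\tau$, and integrate the term containing $\dot\chi$ by parts. In operator norm,
$$\|R(t+T)-R(t)e^{hT[\bar\omega]}\|\le\kappa hT\|\bar\omega\|+O(h^2+h^3T).$$
For $T=\pi/(h\|\bar\omega\|)$ the exponential is a half turn. Hence, for small $h$ and every $t$,
$$\|R(t+T)-R(t)\|\ge2-\pi/4-O(h^2)>1 .$$
So $R(t)$ has no limit. ∎

**Remark 1.** By Lemma 2, the order $h$ of the rotation rate cannot be exceeded. The proof uses (1) only for the pair of edges supplied by Lemma 3.

### 3.4 Genericity of the target condition

**Theorem 2.** *For every minimally rigid graph in dimension $d\in\{2,3\}$ with $n\ge d+1$, all targets outside a proper algebraic set are nondegenerate. Hence Theorem 1 applies to almost every target.*

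We first introduce some affine invariants. Fix distinct edges $a=\{v,v'\}$ and $b=\{o,o'\}$. For a minimally and infinitesimally rigid configuration $p$, put $\tilde u^a=u^a/d_a$ and
$$\sigma^a_{ij}=(p_i-p_j)^\top(\tilde u^a_i-\tilde u^a_j)\qquad\text{for all pairs }i,j .$$
This symmetric matrix equals $1$ on edge $a$ and $0$ on the other edges. Any infinitesimal motion with these edge values gives the same matrix. It is therefore unchanged by invertible affine maps, as one sees from $p_i\mapsto Ap_i$, $u_i\mapsto A^{-\top}u_i$.

Let $\mathcal A\subset\mathbf 1^\perp$ be the column space of the centered $n\times d$ position matrix, with the inner product of $\mathbb R^n$. On $\mathcal A$ define
$$E^a(\phi,\psi)=-\phi^\top\sigma^a\psi,\qquad \ell_a(\phi)=\phi_v-\phi_{v'},$$
and similarly for $b$. A form is *scalar* if it is a multiple of the inner product.

**Lemma 5.** *There are a minimally and infinitesimally rigid configuration and a plane $\Pi\subset\mathcal A$ such that*

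1. *the restrictions of $E^a,E^b$ to $\Pi$ are linearly independent, neither is scalar, and $\operatorname{tr}_\Pi E^a\ne0$;*
2. *$\ell_a,\ell_b$ are linearly independent on $\Pi$.*

*Proof.* Condition 1 is open in $(p,\Pi)$. Condition 2 holds on a dense set, since distinct edges are generically not parallel. So it suffices to obtain condition 1. Start from an infinitesimally rigid $p$ in general position.

**Case 1: at every vertex, the rows of $\sigma^a$ and $\sigma^b$ are dependent.** A motion whose matrix $\sigma$ has $d$ zero rows is trivial. Indeed, after subtracting a rigid motion it vanishes at those $d$ vertices, and every other velocity is then orthogonal to $d$ independent vectors.

Since $\sigma^a_{vv'}=1$ and $\sigma^b_{vv'}=0$, rows $v,v'$ of $\sigma^b$ vanish. Likewise rows $o,o'$ of $\sigma^a$ vanish. Thus $d=3$ and the edges are disjoint.

Suppose there is a fifth vertex $i$. Row $i$ of $\sigma^b$ is nonzero, so row $i$ of $\sigma^a$ is a multiple of it, and $\sigma^a_{iv}=\sigma^a_{iv'}=0$. Restricted to these five vertices, $\sigma^a$ has three zero rows. This contradicts $\sigma^a_{vv'}=1$.

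So the graph is $K_4$ and $\mathcal A=\mathbf 1^\perp$. Label $a=\{1,2\}$ and $b=\{3,4\}$, and take $\Pi=\{(x+y,x-y,-x,-x)\}$. The squared norm is $4x^2+2y^2$, while $E^a=2y^2-2x^2$ and $E^b=-2x^2$. Condition 1 holds.

**Case 2: the rows at some vertex $j$ are independent.** Put the origin at $p_j$. Choose axes such that, for $i\ne j$, the first coordinates $p_{i1}$ are nonzero and the slopes $t_i=p_{i2}/p_{i1}$ are distinct. The rational functions
$$g^a(t)=\sum_{i\ne j}\frac{\sigma^a_{ji}}{p_{i1}(t-t_i)},\qquad g^b(t)=\sum_{i\ne j}\frac{\sigma^b_{ji}}{p_{i1}(t-t_i)}$$
are linearly independent. Fix $t\notin\{t_i\}$ at which both functions and their Wronskian are nonzero.

We use the classical projective invariance of infinitesimal rigidity [13], in the following explicit form. Let $c=(t,-1)$, padded with a zero if $d=3$. For small $\epsilon>0$ put
$$\lambda_i=\epsilon+c^\top p_i,\qquad p_i'=\frac{p_i}{\lambda_i},\qquad u_i'=\frac{\epsilon u_i+(p_i^\top u_i)c}{\lambda_i}.$$
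The map $u\mapsto u'$ is invertible, and substitution gives $\sigma'_{ik}=\epsilon\,\sigma_{ik}/(\lambda_i\lambda_k)$. Hence $p'$ is infinitesimally rigid, and the transforms of $\sigma^a,\sigma^b$ are nonzero multiples of the corresponding matrices of $p'$. Such factors do not affect condition 1.

As $\epsilon\to0$, we have $\sigma'_{ji}\to\sigma_{ji}/(p_{i1}(t-t_i))$, and the entries outside row and column $j$ tend to zero. The space $\mathcal A(p')$ contains the centered versions of $(p_{i1}/\lambda_i)_i$ and of $(\epsilon/\lambda_i)_i=(1-c^\top p_i')_i$. Their span converges to the plane with orthogonal basis $\phi,\psi$, where
$$\phi_j=1-\tfrac1n,\quad\psi_j=0,\qquad \phi_i=-\tfrac1n,\quad\psi_i=\frac1{t-t_i}-M\quad(i\ne j),$$
and $M$ is the mean of the $n-1$ numbers $1/(t-t_i)$. For either edge, the limiting form has entries
$$E(\phi,\phi)=\frac{2(n-1)}{n^2}\,g,\qquad E(\phi,\psi)=\frac{n-1}{n}\Big(\frac{dg}{dt}+Mg\Big),\qquad E(\psi,\psi)=0 .$$
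Both forms are nonscalar and have nonzero trace. They are independent by the choice of the Wronskian. So condition 1 holds for small $\epsilon$. ∎

*Proof of Theorem 2.* The quantities
$$\langle\tilde u^a,\tilde u^b\rangle,\qquad d_a^2\|\tilde u^a\|^2-d_b^2\|\tilde u^b\|^2,\qquad \tilde u^a\wedge\tilde u^b$$
are rational functions of $p$. It suffices to show that none vanishes identically. We do this by exhibiting poles along families of affine images of the configuration in Lemma 5.

Let the columns $X_\mu$ of $X$ be an orthonormal basis of $\mathcal A$, with $X_1,X_2\in\Pi$. For a positive diagonal matrix $\rho=\operatorname{diag}(\rho_\mu)$, consider the position matrix $Z=X\rho^{1/2}$. At this configuration, the elements of $H$ are the matrices
$$u=XK\rho^{1/2}+Y\rho^{-1/2},$$
with $K$ symmetric and the columns of $Y$ orthogonal to $\mathbf 1$ and $\mathcal A$. For $\phi,\psi\perp\mathbf 1$,
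$$\phi^\top(uZ^\top+Zu^\top)\psi=-\phi^\top\sigma\psi .$$
For $u=\tilde u^a$, this shows that $Y^a$ is independent of $\rho$ and that
$$K^a_{\mu\nu}=\frac{E^a_{\mu\nu}}{\rho_\mu+\rho_\nu},\qquad E^a_{\mu\nu}=E^a(X_\mu,X_\nu).$$
Consequently, with constants $C_\mu,C'$ independent of $\rho$,
$$\langle\tilde u^a,\tilde u^b\rangle=\sum_{\mu<\nu}\frac{E^a_{\mu\nu}E^b_{\mu\nu}}{\rho_\mu+\rho_\nu}+\sum_\mu\frac{C_\mu}{\rho_\mu},$$
$$\sqrt{\rho_1\rho_2}\,(\tilde u^a\wedge\tilde u^b)_3=\rho_1\rho_2\,(K^aK^b-K^bK^a)_{12}+C' .$$
The first formula also holds with the two edges equal, and $d_a^2=\sum_\mu\rho_\mu\ell_a(X_\mu)^2$. The right-hand sides are rational in $\rho$. We take residues in $\rho_2$ at $\rho_2=-\rho_1$, choosing the basis of $\Pi$ separately for each quantity.

* The first residue is $E^a_{12}E^b_{12}$. A nonscalar form on a plane is diagonal in only finitely many orthonormal bases, so this can be made nonzero.
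* In the residue of $d_a^2\|\tilde u^a\|^2$, the coefficient of $\rho_1$ is $\big(\ell_a(X_1)^2-\ell_a(X_2)^2\big)(E^a_{12})^2$. Since $\ell_a,\ell_b$ are independent on $\Pi$, the first factor is positive for $a$ and negative for $b$ on a nonempty open set of bases. So the residue of the second quantity can be made nonzero.
* The third residue is $-\frac12\rho_1F_{12}$, where $F=(\operatorname{tr}_\Pi E^a)E^b-(\operatorname{tr}_\Pi E^b)E^a$. On $\Pi$ this form is nonzero and traceless, so $F_{12}\ne0$ in some basis.

A rational function with a nonzero residue cannot vanish for all positive $\rho$. Taking the union of the exceptional sets over all pairs of edges completes the proof. ∎

## 4. A special formation: triangles with identical quantizers

For three agents in the plane, the widths need no tuning. Let edge $k$ be opposite agent $k$, and let $\varphi_k$ be the target angle at agent $k$. Suppose the triangle is scalene and has no right angle, and label it so that $d_1>d_2>d_3$. Put $\varepsilon=1$ if it is acute and $\varepsilon=-1$ if it is obtuse. Define
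$$c_k=|\cos\varphi_k|,\qquad \Lambda=\sum_k\frac1{c_k},\qquad M_k=\frac{\Lambda^2-c_k^{-2}}{2\Lambda(\Lambda-\varepsilon)} .$$
In both cases $0<c_1<c_2<c_3<1$. In the obtuse case this follows from $c_1=\cos(\varphi_2+\varphi_3)$.

**Theorem 3.** *For such a triangle, let $w=\mathbf 1$ and let $h$ be sufficiently small. Then the system for $(e,s)$ has a locally exponentially orbitally stable cycle of period $2h\Lambda/(\Lambda-\varepsilon)+O(h^2)$. If agents $1,2,3$ are in counterclockwise order, every solution attracted to this cycle satisfies*
$$\lim_{t\to\infty}\frac{\theta(t)}t=-\frac{3h}{d_1^2+d_2^2+d_3^2}\big(\varepsilon M_1\sin\varphi_1+M_2\sin\varphi_2+M_3\sin\varphi_3\big)+O(h^2). \tag{9}$$
*The bracket is strictly positive. Thus the triangle turns in the sense that leads from its shortest side through its middle side to its longest side.*

*Proof.* We first set $h=0$ in the shape equation of (5). Apply the sign changes $(\varepsilon,-1,1)$ to the three edges. Identifying vertical vectors with scalars, we obtain
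$$Q=2I+\varepsilon\begin{pmatrix}0&-c_3&c_2\\-c_3&0&-c_1\\c_2&-c_1&0\end{pmatrix},\qquad
\begin{aligned}r_1\wedge r_2&=\varepsilon\sin\varphi_3,\\ r_1\wedge r_3&=\varepsilon\sin\varphi_2,\\ r_2\wedge r_3&=\sin\varphi_1.\end{aligned} \tag{10}$$
Since $Q$ is strictly diagonally dominant, $\dot x_k$ always has the sign of $-s_k$.

**Existence.** Put
$$g=\frac1{\Lambda-\varepsilon},\qquad L=g\Lambda,\qquad t_k=\frac g2\Big(\Lambda-\frac1{c_k}\Big)>0,\qquad \tau=\varepsilon\,(0,\ t_3,\ t_3+t_1).$$
Note that $t_1+t_2+t_3=L$. Let $s_k$ be the square wave that switches to $1$ at time $\tau_k$ and changes sign every $L$ time units. Let $y_k$ be the zero-mean primitive of $-s_k$, so that $y_k(t)=L/2-|t-\tau_k|$ for $|t-\tau_k|\le L$. Set $x=Qy$.

For the pairs $12$, $13$ and $23$, the number $L-2|\tau_j-\tau_k|$ equals $g/c_3$, $-g/c_2$ and $g/c_1$, respectively. Hence
$$x_k(\tau_k)=\sum_jQ_{kj}\big(L/2-|\tau_j-\tau_k|\big)=L-\varepsilon g=1 .$$
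Also $x(t+L)=-x(t)$, and $x_k$ is strictly monotone between the switches of $s_k$. So $(x,s)$ is a periodic solution of the relay system.

**Stability.** Nearby solutions switch in the same order, namely $1,2,3$ if $\varepsilon=1$ and $3,2,1$ otherwise. Let $T,T'\in\mathbb R^3$ be the switching times in two consecutive rounds. By symmetry, assume that the outputs become $1$ in the first round. Then
$$\int_{T_k}^{T_k'}s_j\,dt=\begin{cases}T_k'-T_k,&j=k,\\ T_k'+T_k-2T_j,&j\text{ switches after }k,\\ 2T_j'-T_k'-T_k,&j\text{ switches before }k.\end{cases}$$
The condition that each $x_k$ moves from $1$ to $-1$ becomes
$$(Q+K)T'=(Q-K)T+2\cdot\mathbf 1,\qquad K=\begin{pmatrix}c_2-c_3&c_3&-c_2\\-c_3&c_3-c_1&c_1\\c_2&-c_1&c_1-c_2\end{pmatrix}.$$
We have $K\mathbf 1=0$, and every row of $\operatorname{adj}K$ equals $c_1c_2c_3(\Lambda-2/c_k)_{k=1}^3$. Expanding the determinant gives
$$\det(\nu Q-K)=\nu\,(\nu^2\det Q-A\nu+B),$$
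where
$$A=\operatorname{tr}(K\operatorname{adj}Q)=(c_2-c_1)(c_3-c_1)(c_3-c_2)>0,$$
$$B=\operatorname{tr}(Q\operatorname{adj}K)=2c_1c_2c_3(\Lambda-\varepsilon)>0 .$$
Both nonzero roots $\nu$ therefore have positive real part.

The eigenvalues of $(Q+K)^{-1}(Q-K)$ are $(1-\nu)/(1+\nu)$. One equals $1$ and corresponds to time translation. The other two lie inside the unit circle. The state at a fixed time just before a round and the three switching times of that round determine each other affinely. Hence these two eigenvalues are the multipliers of the half-period return map, and the cycle is exponentially stable.

The switches are transversal and occur at distinct times. The full return map of (5) is therefore smooth in the state and in $h$. By the implicit function theorem the stable cycle persists, with an $O(h)$ change in the scaled variables.

**Rotation rate.** In the plane, (5) reads
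$$\dot\theta=-\frac h{I_0}\sum_{j<k}(r_j\wedge r_k)(y_j\dot y_k-y_k\dot y_j)+O(h^2),\qquad I_0=\sum_i\|p_i^*\|^2=\frac13\sum_kd_k^2,$$
where $\dot\theta$ is taken in the original time.

If $\tau_k-\tau_j=\pm u$ with $0<u<L$, direct integration shows that $y_j\dot y_k-y_k\dot y_j$ has mean $\pm2u(L-u)/L$. For $j<k$, with $l$ the third index, the sign is $\varepsilon$ and $u$ is $t_l$ or $L-t_l$. The mean is therefore
$$2\varepsilon\, t_l(L-t_l)/L=\varepsilon M_l .$$
Together with (10), this gives (9).

Finally, $0<M_1<M_2<M_3$. The law of sines and the triangle inequality give $\sin\varphi_1<\sin\varphi_2+\sin\varphi_3$. So the bracket is positive for both values of $\varepsilon$. The clockwise labeling follows by reflection. ∎

## 5. Hysteretic quantizer with a zero level

A two-level relay never switches off. The hysteretic quantizer of [3], by contrast, has zero among its outputs. We now show that one such additional level suffices to prevent the rotation.

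Let $s_k\in\{-1,0,1\}$. The output changes from $0$ to $\operatorname{sign}e_k$ when $|e_k|$ reaches $h$, and returns to $0$ when $|e_k|$ falls to $h/2$. Initial outputs are consistent with this rule: $|e_k|<h$ if $s_k=0$, and $s_ke_k>h/2$ otherwise.

**Theorem 4.** *With this quantizer and small $h$, every solution of (2) that starts sufficiently near a minimally and infinitesimally rigid target stops in finite time, with $|e_k|<h$ for all $k$.*

*Proof.* Since $s_ke_k\ge|e_k|-h$, the proof of Lemma 2 gives $\|e\|=O(h)$ after a finite time. From then on, (4) gives $\dot V\le-h+O(h^2)\le-h/2$ whenever $s\ne0$, while $\dot V=0$ when $s=0$. So the total time during which $s\neq0$ is finite.

Each new activation lasts at least a fixed multiple of $h$, because the error must travel a distance $h/2$ at bounded speed. Hence there are finitely many activations, and eventually $s=0$. ∎

## 6. Illustrative examples

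**Example 1.** Take $(d_1,d_2,d_3)=(6,5,4)$, with the agents in counterclockwise order. Then $(c_1,c_2,c_3)=(1/8,\,9/16,\,3/4)$ and $\Lambda=100/9$. In the original sign convention, the outputs on the stable cycle run through
$$(+,+,-),\qquad(+,-,-),\qquad(+,-,+)$$
and then through their negatives. To leading order these states last $44h/91$, $14h/91$ and $42h/91$. Formula (9) gives the mean angular velocity
$$-\frac{57\sqrt7}{3640}\,h+O(h^2)\approx-0.0414\,h .$$
The mirror image of this triangle has the same prescribed distances and the same controller, and it turns the other way.

**Example 2.** As a scalene triangle approaches an equilateral one with side $\ell$, we have $\Lambda\to6$ and $M_k\to8/15$. The coefficient of $h$ in (9) tends to $-4\sqrt3/(5\ell^2)$, whereas the stability coefficient $A$ tends to zero. So an arbitrarily slight asymmetry selects a stable direction of rotation without making the leading coefficient small. The admissible range of $h$ depends on the triangle.

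## 7. Concluding remarks

Two-level hysteresis keeps the distance errors of the binary controller small, but it can make the formation rotate indefinitely without any mismatch between agents. We proved this for almost every minimally rigid target in the plane and in space, with suitable widths and an open set of initial conditions. For scalene, non-right triangles we proved it with identical widths, and obtained the rate and the direction. A zero output level restores convergence to rest. We have not determined the full basins of the rotating motions, nor whether identical widths cause rotation for generic formations of four or more agents.
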